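# How Random Must a Teacher Be? An Independence Threshold for Distillation with Unlabeled Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from noisy pseudo-labels usually assume that the teacher's mistakes are mutually independent, although the teacher is a single model that was trained once. We determine, up to logarithmic factors, how much independence a linear student needs. For $\gamma$-margin halfspaces and $k$-wise independent mistakes, the optimal sample complexity is $\widetilde\Theta(1/(\gamma^2\epsilon^2))$ for every $k$ from $2$ up to $\gamma^{-2}/\mathrm{polylog}$. It drops to $\widetilde\Theta(1/(\gamma^2\epsilon))$ once $k\ge\gamma^{-2}\,\mathrm{polylog}$. The lower bound is unconditional and holds for students with unlimited computation. It shows that Student-Label Mixing (SLaM) is minimax optimal throughout the first regime. We also show that, for $k\le\gamma^{-2+\Omega(1)}$, a student with polynomially many labels needs an accurate estimate of the teacher's accuracy, whereas above the threshold it needs none.

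## 1 Introduction

In distillation with unlabeled examples, a student is trained on pseudo-labels from an imperfect teacher. Kontonis, Iliopoulos, Trinh, Baykal, Menghani and Vee [1] model the teacher as correct on an example $x$ with probability $\alpha(x)$. Their method, SLaM, uses $\alpha(x)$ to add matching noise to the student's predictions. They prove that it learns $\gamma$-margin halfspaces to error $\epsilon$ from $O(1/(\gamma^2\epsilon^2))$ examples, and they ask whether this can be improved to the information-theoretic bound $1/(\gamma^2\epsilon)$.

Their teacher model describes one example at a time. Their proof, and the benchmark $1/(\gamma^2\epsilon)$, also use mutual independence of all the mistakes. A trained teacher does not toss a fresh coin for every example. If its mistakes occur at a constant rate and are determined by $b$ random bits, they are at most $O(b)$-wise independent, however many examples it labels. So we ask what a student can learn when only small groups of mistakes are guaranteed to be independent.

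Our contributions are the following.

1. We prove that every student needs $\widetilde\Omega(1/(\gamma^2\epsilon^2))$ pseudo-labels, even from a teacher of known, constant, 99% accuracy whose mistakes are $\widetilde\Omega(1/\gamma^2)$-wise independent. This is the main result.
2. We show that both the sample size and the degree of independence are optimal up to logarithms. Full-batch SLaM attains the bound under pairwise independence, and $\widetilde O(1/\gamma^2)$-wise independence allows the fast rate. These two upper bounds use standard arguments.
3. We prove that knowledge of $\alpha(x)$, the input on which SLaM relies, is statistically necessary. If $k\le\gamma^{-2+\Omega(1)}$ and $\alpha(x)$ is known only to within $\delta$, then polynomially many labels leave every student with error $\widetilde\Omega(\delta)$. Error $O(\delta)$ is achievable.

## 2 Related Work

**Learning Halfspaces with Random Classification Noise.** Under independent noise, $\widetilde\Theta(1/(\gamma^2\epsilon))$ examples are necessary and sufficient if computation is free [2, 3]. Efficient algorithms with $\widetilde O(1/(\gamma^2\epsilon^2))$ examples were given in [1, 2]. The closest lower bound is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [2]. It is roughly $1/(\gamma^{1/2}\epsilon^2)$, and applies to efficient statistical query (SQ) algorithms and low-degree tests. Our bound weakens the assumption on the noise instead of restricting the algorithm, and has the optimal dependence on $\gamma$.

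**Learning with Unknown Noise Rates.** Unknown $\alpha(x)>1/2$ is Massart noise. Efficient algorithms reach the worst-case noise level [4, 5, 6], and SQ lower bounds obstruct optimal error [7, 8]. From these lower bounds, and from Feldman's work on conjunctions [9], we borrow the idea of hiding the low-degree part of a concept in the noise rates. Under independent noise this obstacle is only computational. Here it is statistical.

**Limited Independence and Low-Degree Methods.** Generalization under Dobrushin-type dependence is studied in [10]. The duality between $k$-wise independence and low-degree polynomials is classical [11]. Our Lemma B.1 is a one-sided variant of the closeness theorems of Alon, Goldreich and Mansour [12] and O'Donnell and Zhao [13], and it follows the duality and hypercontractivity approach of the latter. The moment calculation in Lemma B.2 is standard in the low-degree method [14]. Hsieh et al. [15] study rigorous consequences of such calculations for testing. In our instance testing is easier than learning, a difficulty that Schramm and Wein [16] address for polynomial estimators in other problems. We handle it by a repeated recentering inspired by Bolthausen's iteration [17].

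## 3 Distillation from a Teacher with Limited Independence

Examples $x_1,\dots,x_n$ are drawn independently from a distribution $X$ on a Euclidean unit ball. The ground truth is $g(x)=\mathbf 1\{w^*\cdot x>0\}$, where $\|w^*\|_2=1$ and $|w^*\cdot x|\ge\gamma$ on the support of $X$. The error of a hypothesis $h$ is $\mathrm{err}(h,g)=\mathbf P_{x\sim X}[h(x)\ne g(x)]$.

**Definition 3.1 ($k$-Wise Independent Teacher).** A $k$-wise independent teacher with accuracy $\alpha(\cdot)$ produces random labels $y_1,\dots,y_n\in\{0,1\}$ such that, conditionally on $x_1,\dots,x_n$: (i) $y_i=g(x_i)$ with probability $\alpha(x_i)$; and (ii) every set of at most $k$ labels is independent.

The case $k=n$ is the binary setting analyzed in [1]. Our $k$ is unrelated to their top-$k$ parameter. In all lower bounds the student knows $X$, may be randomized, has unlimited time, and may output any function. Expected errors are taken over the examples, the teacher and the student.

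**Full-Batch SLaM.** Let $f(x;v)=1/(1+e^{-v\cdot x})$ and $\mathrm{mix}(f;\alpha)=\alpha f+(1-\alpha)(1-f)$. With the step sizes prescribed in [1], SLaM moves along $(y_i-\mathrm{mix}(f(x_i;v);\alpha(x_i)))\,x_i$. The average of these vectors is $-\nabla\Phi(v)$, where

$$\Phi(v)=\frac1n\sum_{i=1}^n\Big[(2\alpha(x_i)-1)\ln(1+e^{v\cdot x_i})-(y_i-1+\alpha(x_i))\,v\cdot x_i\Big].$$

By *full-batch SLaM* we mean minimizing this convex function over $\|v\|_2\le(\ln n)/\gamma$, to accuracy $1/\sqrt n$, by projected gradient descent. This takes polynomial time.

## 4 Distilling Linear Models: The Independence Threshold

**Theorem 4.1 (Independence Threshold).** *There is an absolute constant $C$ such that the following holds. Let $0<\gamma\le1/2$, $0<\beta\le0.98$, $n\ge2$ and $L=\log_2(4n/\gamma)$.*

1. *If $k\ge2$ and $2\alpha(x)-1\ge\beta$ for all $x$, full-batch SLaM has expected error $O\big(L/(\beta\gamma\sqrt n)\big)$.*
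2. *If $1\le k\le\gamma^{-2}L^{-C}$, there is a distribution $X$ with the following property. For every student there are a $\gamma$-margin halfspace and a $k$-wise independent teacher of constant accuracy $(1+\beta)/2$ on which the student's expected error is at least*
$$L^{-C}\min\Big\{1,\ \frac1{\beta\gamma\sqrt n}\Big\}.$$
3. *If $k\ge CL\gamma^{-2}$ and $2\alpha(x)-1\ge\beta$ for all $x$, a student that does not know $\alpha(\cdot)$ achieves expected error $O\big(L/(\beta^2\gamma^2n)\big)$.*

The third rate is optimal up to logarithms even under full independence [2, 3]. The sample complexity therefore moves from $\widetilde\Theta(1/(\beta\gamma\epsilon)^2)$ to $\widetilde\Theta(1/(\beta^2\gamma^2\epsilon))$ within a polylogarithmic factor of $k=1/\gamma^2$.

**Remark 4.2 (A Teacher Drawn Once).** Definition 3.1 lets the joint law of the labels depend on the sample. The lower bound does not need this freedom. For $n\ge(\beta\gamma)^{-2}$, it also holds with $X$ uniform on $n$ fixed points, a teacher drawn once as a random function on those points, and a student who sees the entire function. See Appendix D.

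**Corollary 4.3 (Independent Noise).** *Take $k$ and $X$ as in part 2, and let the noise be fully independent with accuracy $(1+\beta)/2$. Suppose $h(x)$ is a polynomial of degree at most $k/2$ in the labels, with coefficients depending arbitrarily on $x,x_1,\dots,x_n$. Then, for some $\gamma$-margin halfspace $g$,*
$$\mathbf E(h(x)-g(x))^2\ge\tfrac14L^{-C}\min\{1,1/(\beta\gamma\sqrt n)\}.$$

*Proof.* The squared error has degree at most $k$ in the labels, so its expectation is the same for all $k$-wise independent teachers of this accuracy. Apply part 2 to $\mathbf 1\{h>1/2\}$. ∎

In practice the student has only an estimate $\hat\alpha$ of $\alpha$. We call it *$\delta$-accurate* if $|\hat\alpha(x)-\alpha(x)|\le\delta$ for all $x$.

**Theorem 4.4 (The Teacher's Accuracy Must Be Known).** *Let $0<\beta\le0.98$ and $0<\delta\le\beta/4$.*

1. *For every $\zeta\in(0,2)$ and $K\ge1$ there are $C,\gamma_0>0$, depending only on $\zeta$ and $K$, such that the following holds. Suppose $\gamma\le\gamma_0$, $k\le\gamma^{-2+\zeta}$, $n\le\gamma^{-K}$ and $\delta/\beta\ge\gamma^K$. Then every student has expected error at least*
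$$\frac{\delta/\beta}{\log_2^C(\beta/\delta)}$$
*on some $\gamma$-margin instance with a $k$-wise independent teacher for which $\hat\alpha\equiv(1+\beta)/2$ is $\delta$-accurate.*
2. *In dimension $N$, given a $\delta$-accurate $\hat\alpha\ge(1+\beta)/2$, an efficient student achieves expected error $O(\delta/\beta)$ from $\mathrm{poly}(N,1/\gamma,1/\delta)$ labels of any pairwise independent teacher.*

**Overview of the Lower Bound.** Take $\beta$ constant. The target is a conjunction that is positive on about an $\epsilon$ fraction of the examples and is specified by about $1/\gamma^2$ bits. The teacher hides a second conjunction, a *decoy*, among its mistakes. If the two play symmetric roles, no student can tell which is the target.

The difficulty is to keep the mistakes $k$-wise independent. The decoy has a substantial linear part, which a quadratic statistic of the labels already detects at $n\approx1/(\gamma\epsilon^2)$. We therefore let a random 1% of the examples carry the low-order part of the target and let the others carry the remainder. Averaged over this random split, the noise is exactly independent. We reveal the 1% to the student and draw the decoy from the resulting posterior.

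Revealing these labels moves the posterior mean, and this creates a new linear part in the remainder. We transmit that part too, and repeat. The corrections shrink geometrically when $n\ll1/(\gamma\epsilon)^2$. At the end the remainder has only terms of order four and higher, and these can be hidden from almost $1/\gamma^2$ labels at a time.

## 5 Conclusion and Limitations

For linear students, SLaM's sample complexity cannot be improved, beyond logarithmic factors, until the teacher's degree of independence reaches the student's capacity $1/\gamma^2$.

The lower bounds are worst-case over $k$-wise independent teachers, and we do not claim that trained networks realize this worst case. They do not rule out all polynomial-time algorithms under fully independent noise. We have not determined the exact polynomial in Theorem 4.4(2), or the rate when the teacher's error tends to zero.

## References

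[1] V. Kontonis, F. Iliopoulos, K. Trinh, C. Baykal, G. Menghani, E. Vee. SLaM: Student-label mixing for distillation with unlabeled examples. arXiv:2302.03806, 2023.

[2] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. COLT 2023.

[3] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

[4] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.

[5] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS 2024.

[6] I. Diakonikolas, N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS 2024.

[7] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. NeurIPS 2020.

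[8] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022.

[9] V. Feldman. Distribution-independent evolvability of linear threshold functions. COLT 2011.

[10] Y. Dagan, C. Daskalakis, N. Dikkala, S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. COLT 2019.

[11] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.

[12] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*, 2003.

[13] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. RANDOM 2018.

[14] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.

[15] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

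[16] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[17] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

## A Notation

We write $\log$ for $\log_2$ and set $\eta=(1-\beta)/2\ge0.01$. For functions of an example, $\langle\phi,\psi\rangle=\mathbf E_{x\sim X}[\phi(x)\psi(x)]$. For vectors in $\mathbf R^d$, $\langle u,v\rangle=\frac1d\sum_au_av_a$. The notation $w,w'\sim\pi$ means two independent draws from $\pi$.

We use hypercontractivity in the following form [18, Theorem 10.21]. If the input bits are independent with means in $[\lambda,1-\lambda]$, then every polynomial $P$ of degree at most $t$ satisfies

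$$\|P\|_q\le(q/\lambda)^{t/2}\|P\|_2\qquad\text{for all }q\ge2.\tag{1}$$

## B Hiding a Decoy in the Noise

We first give a condition under which a distribution can make up half of an exactly $k$-wise independent one.

**Lemma B.1 (Domination).** *Let $\lambda=10^{-3}$, $C_0=64/\lambda^4$ and $p_1,\dots,p_N\in[\lambda,1-\lambda]$. For a distribution $\nu$ on $\{0,1\}^N$, set*
$$W_t=\sum_{|S|=t}\Big(\mathbf E_\nu\prod_{i\in S}(y_i-p_i)\Big)^2.$$
*If $\sum_{t=1}^k(C_0k/t)^{t/2}\sqrt{W_t}\le1$, there is a $k$-wise independent distribution $\widetilde Q$ with means $p_i$ such that $\widetilde Q\ge\nu/2$ pointwise.*

*Proof.* Let $Q$ be the product distribution with means $p_i$. It suffices to find a probability distribution $\nu'$ with the same moments of degree at most $k$ as the signed measure $2Q-\nu$, and to take $\widetilde Q=(\nu+\nu')/2$. By the separating hyperplane theorem, $\nu'$ exists if $\mathbf E_\nu P\le2\mathbf E_QP$ for every polynomial $P$ of degree at most $k$ that is nonnegative on the cube.

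Take norms under $Q$ and normalize so that $\mathbf E_QP=\|P\|_1=1$. Combining $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$ with (1) gives $\|P\|_2\le(4/\lambda)^k$.

Let $P_t$ be the degree-$t$ part of $P$ in the orthonormal basis $\prod_{i\in S}(y_i-p_i)/\sqrt{p_i(1-p_i)}$. For $1\le t\le k$, let $q=2k/t$ and let $q'$ be its conjugate exponent. Interpolation gives
$$\|P\|_{q'}\le\|P\|_1^{1-2/q}\|P\|_2^{2/q}\le(4/\lambda)^t.$$
By Hölder's inequality and (1),
$$\|P_t\|_2^2=\mathbf E_Q[PP_t]\le(4/\lambda)^t\,\big(2k/(\lambda t)\big)^{t/2}\,\|P_t\|_2.$$
Since $p_i(1-p_i)\ge\lambda/2$, Cauchy–Schwarz yields
$$\mathbf E_\nu P\le1+\sum_{t=1}^k\|P_t\|_2(2/\lambda)^{t/2}\sqrt{W_t}\le1+\sum_{t=1}^k(C_0k/t)^{t/2}\sqrt{W_t}\le2.\qquad∎$$

**Lemma B.2 (Decoy).** *There is an absolute constant $c_0>0$ with the following property. Let $\pi$ be a distribution on finitely many parameters $w$. To each $w$ associate a concept $g_w$ and a real function $\psi_w$ with $|\psi_w-g_w|\le10^{-3}$. Let $\eta'\in[0.005,1/2)$ and $\beta'=1-2\eta'$, and assume*

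$$\Big(\mathbf E_{w,w'\sim\pi}|\langle\psi_w,\psi_{w'}\rangle|^t\Big)^{1/t}\le\frac{c_0t^2}{kn\beta'^2}\qquad\text{for }1\le t\le k.\tag{2}$$

*Draw $N\le n$ examples from $X$. With probability at least $0.99$, there are $k$-wise independent label distributions $\widetilde Q_w$, with means $\eta'+\beta'\psi_w(x_i)$, such that every student $y\mapsto h_y$ satisfies*
$$\mathbf E_{w\sim\pi}\mathbf E_{y\sim\widetilde Q_w}\mathrm{err}(h_y,g_w)\ge\tfrac14\,\mathbf E_{w,w'\sim\pi}\mathrm{err}(g_w,g_{w'}).$$
*The same holds with any pseudometric in place of $\mathrm{err}$.*

*Proof.* Let $\nu_{w,w'}$ be the product distribution whose $i$-th mean is
$$1-\eta'-\beta'(1-\psi_w(x_i))(1-\psi_{w'}(x_i)).$$
The product of the two parentheses lies in $[-0.002,1.003]$, so this is a probability. It is symmetric in $w$ and $w'$. It also equals
$$p_i+\beta'(1-\psi_w(x_i))\,\psi_{w'}(x_i),\qquad\text{where } p_i=\eta'+\beta'\psi_w(x_i)\in[0.004,0.996].$$

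Fix $w$ and consider $\nu=\mathbf E_{w'\sim\pi}\nu_{w,w'}$. The quantities in Lemma B.1 satisfy $W_t\le(2\beta')^{2t}\,\overline W_t$, where
$$\overline W_t=\sum_{|S|=t}\Big(\mathbf E_{w'\sim\pi}\prod_{i\in S}\psi_{w'}(x_i)\Big)^2$$
does not depend on $w$. Averaging over the examples and using (2),
$$\mathbf E\,\overline W_t=\binom Nt\,\mathbf E_{w,w'\sim\pi}\langle\psi_w,\psi_{w'}\rangle^t\le\Big(\frac{ec_0t}{k\beta'^2}\Big)^t.$$
By Jensen's inequality, $\sum_{t\le k}(C_0k/t)^{t/2}(2\beta')^t\,\overline W_t^{1/2}$ has expectation at most $\sum_{t\ge1}(4ec_0C_0)^{t/2}$. This is at most $0.01$ for small $c_0$. So, with probability at least $0.99$, Lemma B.1 applies to all $w$ at once and gives $\widetilde Q_w\ge\frac12\mathbf E_{w'}\nu_{w,w'}$.

By the symmetry of $\nu_{w,w'}$, the student's expected error is then at least
$$\tfrac14\,\mathbf E_{w,w'\sim\pi}\mathbf E_{y\sim\nu_{w,w'}}\big[\mathrm{err}(h_y,g_w)+\mathrm{err}(h_y,g_{w'})\big].$$
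The triangle inequality finishes the proof. ∎

## C The Hard Instance

Fix integers $\ell\ge4$ and $d\ge1$. Put
$$\mu=2^{-\ell},\qquad D=d/(1152\,\ell^2).$$
An example is specified by independent uniform indices $a_1,\dots,a_\ell\in[d]$, signs $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}$, and a tag $z\in[0,1]$:
$$x=\frac1{\sqrt3}\Big(\ell^{-1/2}\sum_{j=1}^\ell\sigma_je_{j,a_j},\ 1,\ z\Big)\in\mathbf R^{\ell d+2}.$$
The tag only makes the examples distinct. For $v\in\mathbf R^{\ell\times d}$, write $v_j$ for its $j$-th row and $v_j(x)=\sigma_jv_{j,a_j}$. For $w\in\{\pm1\}^{\ell\times d}$, define
$$g_w(x)=\mu\prod_{j=1}^\ell(1+w_j(x))\in\{0,1\}.$$
This concept has mean $\mu$. It is the halfspace with normal $(w,-(\ell-1)/\sqrt\ell,0)$. This normal has norm at most $\sqrt{2\ell d}$, and its inner product with every example has absolute value at least $1/\sqrt{3\ell}$. So the margin is at least $1/(3\ell\sqrt d)$.

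**Expansion Around a Center.** A *center* is a matrix $m\in\mathbf R^{\ell\times d}$ whose entries satisfy $\|m\|_\infty\le1/\ell$. With $u=w-m$, we have $g_w=\sum_{T\subseteq[\ell]}G^T_{m,w}$, where
$$G^T_{m,w}(x)=\mu\prod_{j\in T}u_j(x)\prod_{j\notin T}(1+m_j(x)),\qquad|G^T_{m,w}|\le e\,2^{|T|}\mu.$$
We write $G^{\le1}_{m,w}$, $G^{2,3}_{m,w}$ and $G^{\ge r}_{m,w}$ for the sums over the sets $T$ of the indicated sizes. For a second parameter $w'$, let $u'=w'-m$ and define the overlap
$$\Delta=\sum_{j=1}^\ell\Delta_j,\qquad\Delta_j=|\langle u_j,u_j'\rangle|+|\langle u_j,m_j\rangle|+|\langle m_j,u'_j\rangle|\le8.$$

**Lemma C.1 (Correlations).** *For every center $m$,*
$$|\langle G^{2,3}_{m,w},G^{2,3}_{m,w'}\rangle|\le e\mu^2\sum_{v=2}^6\frac{\Delta^v}{v!},\qquad|\langle G^{\ge r}_{m,w},G^{\ge r}_{m,w'}\rangle|\le e\mu^2\sum_{v\ge r}\frac{\Delta^v}{v!}.$$
*If $\pi_0$ is the product distribution on $\{\pm1\}^{\ell\times d}$ with mean $m$, then $\mathbf E_{w,w'\sim\pi_0}e^{2D\Delta^2}\le\sqrt2$.*

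*Proof.* By independence across $j$ and the symmetry of the signs,
$$\langle G^T_{m,w},G^{T'}_{m,w'}\rangle=\mu^2\prod_{j\in T\cap T'}\langle u_j,u'_j\rangle\prod_{j\in T\setminus T'}\langle u_j,m_j\rangle\prod_{j\in T'\setminus T}\langle m_j,u'_j\rangle\prod_{j\notin T\cup T'}(1+\langle m_j,m_j\rangle).$$
The last product is at most $e$. Hence the pairs with $T\cup T'=V$ contribute at most $e\mu^2\prod_{j\in V}\Delta_j$ in total absolute value. The first two bounds follow from $\sum_{|V|=v}\prod_{j\in V}\Delta_j\le\Delta^v/v!$.

Under $\pi_0$, each of the $3\ell$ inner products $Z$ appearing in $\Delta$ is an average of $d$ independent centered variables bounded by $4$. It is sub-Gaussian with variance proxy $16/d$, so $\mathbf Ee^{dZ^2/64}\le\sqrt2$. By convexity, $e^{2D\Delta^2}=\exp\big(\frac d{64}(\Delta/3\ell)^2\big)$ is at most the average of the $3\ell$ variables $e^{dZ^2/64}$. ∎

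We call a distribution $\pi$ *spread around $m$* if $\mathbf E_{w,w'\sim\pi}e^{D\Delta^2}\le C_1:=4\cdot10^4$.

**Lemma C.2 (Spread Distributions).** *Let $\pi$ be spread around a center $m$, and let $D\ge12$ and $r\ge2$. Suppose that $\psi_w=G^{\ge r}_{m,w}$ satisfies $|\psi_w-g_w|\le10^{-3}$. Then $\mathbf E_{w,w'\sim\pi}\mathrm{err}(g_w,g_{w'})\ge\mu/2$, and for $1\le t\le k$,*
$$\Big(\mathbf E_{w,w'\sim\pi}|\langle\psi_w,\psi_{w'}\rangle|^t\Big)^{1/t}\le3C_1\Big(\mu^2(rt/D)^{r/2}+e^{-D/k}\Big).$$

*Proof.* Markov's inequality gives $\mathbf P[\Delta>1]\le C_1e^{-D}\le1/2$. When $\Delta\le1$,
$$\langle g_w,g_{w'}\rangle=\mu^2\prod_j(1+\langle w_j,w_j'\rangle)\le\mu^2\prod_j(1+\Delta_j+\ell^{-2})\le e^2\mu^2\le\mu/2.$$
In that case $\mathrm{err}(g_w,g_{w'})=2\mu-2\langle g_w,g_{w'}\rangle\ge\mu$, which proves the first statement.

Lemma C.1 and $|\psi_w|\le1.001$ give $|\langle\psi_w,\psi_{w'}\rangle|\le e\mu^2\Delta^r+2\cdot\mathbf 1\{\Delta>1\}$. The inequality $y^s\le s^se^y$, with $y=D\Delta^2$ and $s=rt/2$, gives $\mathbf E\Delta^{rt}\le C_1(rt/D)^{rt/2}$. The second statement follows from the triangle inequality in $L^t$. ∎

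## D The Lower Bound for Known Accuracy

We prove the following proposition and then choose its parameters to obtain Theorem 4.1(2).

**Proposition D.1.** *There is an absolute constant $C_*$ such that the following holds. Put $\Lambda=\ell+\log(2nd)$ and $\theta=\Lambda^{-C_*}$. Suppose*
$$\mu\le\theta,\qquad n\beta^2\mu^2\le\theta d,\qquad1\le k\le\theta d.$$
*Then each $g_w$ has a $k$-wise independent teacher of accuracy $(1+\beta)/2$ such that, for uniformly random $w$, every student has expected error at least $\mu/10$.*

*Proof.* We write $A\lesssim B$ if $A\le\Lambda^cB$ for an absolute constant $c$ that does not depend on $C_*$. We take $C_*$ large compared with the finitely many such constants below.

**Splitting the Examples.** Let $R=\lceil\log d\rceil$, $J=R\ell+1$ and $p=1/(100J)$, so that $1/p\lesssim1$. Give each example an independent random type. Each of the *light* types $\tau=1,\dots,J$ has probability $p$. With the remaining probability $0.99$ the example is *heavy*.

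The light types are labeled in order. The *record* $\omega_\tau$ lists the indices, types, examples and labels for the types up to $\tau$. We will choose functions $f_\tau(x,w)$, each determined by $\omega_{\tau-1}$. Examples of type $\tau$ get independent labels with mean
$$\tfrac12+f_\tau(x,w)/p.$$
For now, heavy examples get independent labels with mean

$$\frac1{1-Jp}\Big(\eta+\beta g_w(x)-\sum_{\tau\le J}\big(p/2+f_\tau(x,w)\big)\Big).\tag{3}$$

**Claim 1.** *Suppose all these means lie in $[0,1]$. Given $w$ and the examples, but not the types, the labels are independent with means $\eta+\beta g_w(x_i)$.*

*Proof.* Condition also on $\omega_{J-1}$, which determines $f_1,\dots,f_J$. Each remaining example is independently of type $J$ with probability $p/(1-(J-1)p)$, and is heavy otherwise. Averaging over this choice shows that the remaining labels are independent, with means given by (3) with $J-1$ in place of $J$. So type $J$ can be merged into the heavy type without changing the law of the labels. Repeat until no light type remains. ∎

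**Transmitting the Linear Part.** For a center $m$, write $G^{\le1}_{m,w}=\sum_{j=1}^\ell A_j(m)$, where
$$A_j(m)=\ell^{-1}G^\emptyset_{m,w}+G^{\{j\}}_{m,w}.$$
At any example, $A_j(m)$ depends on $w$ only through the single bit $w_{j,a_j}$. Its partial derivative in each of $m_1(x),\dots,m_\ell(x)$ has absolute value at most $3e\mu$. Hence, for centers $m$ and $m'$,

$$|A_j(0)|\le2\mu,\qquad|A_j(m)-A_j(m')|\le9\ell\mu\|m-m'\|_\infty.\tag{4}$$

Index the first $R\ell$ types lexicographically by pairs $(s,j)$, where $s\in[R]$ is the *round* and $j\in[\ell]$. Let $m^s$ be the posterior mean of $w$ given the record after round $s$, under the uniform prior. In particular $m^0=0$. Define
$$f_{(1,j)}=\beta A_j(m^0),\qquad f_{(s,j)}=\beta\big(A_j(m^{s-1})-A_j(m^{s-2})\big)\quad(s\ge2).$$
If $\|m^s-m^{s-1}\|_\infty>2^{-s}/\ell$ after some round $s$, we declare *failure* and set all later $f_\tau$ to zero. Until then every $m^s$ is a center, and (4) gives $|f_{(s,j)}|\le18\beta\mu2^{-s}$.

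If there is no failure, put $m=m^R$ and let the last light type carry
$$f_J(\cdot,w)=\beta\big(G^{\le1}_{m,w}-G^{\le1}_{m^{R-1},w}+G^{2,3}_{m,w}\big).$$
The sum telescopes to $\sum_\tau f_\tau=\beta(g_w-G^{\ge4}_{m,w})$. The heavy mean (3) becomes

$$\eta'+\beta'\psi_w(x),\qquad\psi_w=G^{\ge4}_{m,w},\quad\eta'=\frac{\eta-0.005}{0.99}\ge0.005,\quad\beta'=\frac\beta{0.99}=1-2\eta'.\tag{5}$$

With or without failure, $\sum_\tau|f_\tau|/p\lesssim\beta\mu\le\beta\theta$. So all light means lie in $[1/4,3/4]$ and all heavy means lie in $[0,1]$. Moreover, $|\psi_w-g_w|\le10^{-3}$ in (5).

**Claim 2.** *After each of the $R$ rounds, the posterior of $w$ is a product distribution. Failure has probability at most $0.01$.*

*Proof.* For a fixed record, the functions $f_\tau$ are fixed. The likelihood of $w$ is proportional to a product with one factor for each recorded label, and each factor involves one bit of $w$. This proves the first statement.

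Fix a round $s$ with no earlier failure, and fix a coordinate $(j,a)$. Condition on $w$ and on the record before type $(s,j)$. In this round, the log-odds of $w_{j,a}$ change by a sum of independent contributions, one for each remaining example. A contribution vanishes unless the example has type $(s,j)$ and $a_j=a$, which happens with probability at most $1/d$.

In that case the contribution is the log-likelihood ratio of two Bernoulli distributions. Their means lie in $[1/4,3/4]$ and are within $\kappa=18\beta\mu2^{-s}/p$ of $1/2$. The contribution is therefore $O(\kappa)$ in absolute value. Its conditional expectation is plus or minus a KL divergence between the two, which is $O(\kappa^2)$.

By Bernstein's inequality, except with probability $1/(100R\ell d)$, the total change is
$$\lesssim\frac{n\kappa^2}d+\sqrt{\frac{n\kappa^2}d}+\kappa\ \lesssim\ \sqrt\theta\,2^{-s}.$$
This is at most $2^{-s}/\ell$ for large $C_*$. The mean of a sign is a $1$-Lipschitz function of its log-odds. A union bound over $s$, $j$ and $a$ finishes the proof. ∎

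**Transmitting the Quadratic and Cubic Parts.** The posterior given the full record $\omega_J$ need not be a product distribution. We only need it to be spread.

**Claim 3.** *With probability at least $0.97$, there is no failure and the posterior $\pi$ of $w$ given $\omega_J$ is spread around $m$.*

*Proof.* Condition on a record $\omega_{J-1}$ without failure and on the set $I$ of indices of type $J$. By Claim 2, $w$ has the product distribution $\pi_0$ with mean $m$.

Let $\mathbf E_0$ denote expectation when the examples in $I$ are drawn from $X$ and labeled by fair coins. Relative to this law, the likelihood under $w$ is
$$\mathcal L_w=\prod_{i\in I}\Big(1+\frac2p(2y_i-1)f_J(x_i,w)\Big).$$
Let $\overline{\mathcal L}=\mathbf E_{w\sim\pi_0}\mathcal L_w$. The actual data have density $\overline{\mathcal L}$, and $\pi(w)=\pi_0(w)\mathcal L_w/\overline{\mathcal L}$.

By (4) and $2^R\ge d$, the linear difference in $f_J/\beta$ is at most $9\ell\mu/d$ in absolute value. Also $|G^{2,3}_{m,w}|\lesssim\mu$ and $\Delta\le8\ell$. So Lemma C.1 gives
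$$\frac{4n}{p^2}\,|\langle f_J(\cdot,w),f_J(\cdot,w')\rangle|\lesssim n\beta^2\mu^2\Big(\Delta^2+\frac1d\Big)\le\theta(d\Delta^2+1).$$
For large $C_*$ the left side is at most $D\Delta^2+1$. Therefore
$$\mathbf E_0[\mathcal L_w\mathcal L_{w'}]=\Big(1+\frac4{p^2}\langle f_J(\cdot,w),f_J(\cdot,w')\rangle\Big)^{|I|}\le e^{D\Delta^2+1}.$$

Under the actual law, $\overline{\mathcal L}<0.01$ has probability at most $0.01$. On the complementary event, a change of measure and Lemma C.1 give
$$\begin{aligned}\mathbf E\Big[\mathbf 1\{\overline{\mathcal L}\ge0.01\}\,\mathbf E_{w,w'\sim\pi}e^{D\Delta^2}\Big]&=\mathbf E_0\Big[\frac{\mathbf 1\{\overline{\mathcal L}\ge0.01\}}{\overline{\mathcal L}}\,\mathbf E_{w,w'\sim\pi_0}\mathcal L_w\mathcal L_{w'}e^{D\Delta^2}\Big]\\&\le100e\,\mathbf E_{w,w'\sim\pi_0}e^{2D\Delta^2}\le400.\end{aligned}$$
By Markov's inequality, $\pi$ is spread except with conditional probability $0.02$. Adding the failure probability from Claim 2 proves the claim. ∎

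**The Teacher.** Call a record *good* if it satisfies Claim 3, and fix a good record. The heavy examples are still independent draws from $X$, and they are independent of $w\sim\pi$.

We verify (2) for the functions in (5). Since $D/k\ge\Lambda^{C_*-13}$, we have $D\ge12$. By Lemma C.2 with $r=4$, it suffices that
$$3C_1\Big(\frac{16\,kn\beta'^2\mu^2}{D^2}+kn\,e^{-D/k}\Big)\le c_0.$$
The first term in the parentheses is $\lesssim\theta^2$. The second is at most $2^\Lambda\exp(-\Lambda^{C_*-13})$. So the inequality holds for large $C_*$.

The teacher for $g_w$ draws the types and the light labels as above. If the record is good and the event of Lemma B.2 holds for the heavy examples, it draws the heavy labels from $\widetilde Q_w$. Otherwise it draws them independently according to (3).

Given $w$, the examples and the record, this replacement preserves the joint law of any $k$ heavy labels. It therefore preserves the joint law of any $k$ labels given only $w$ and the examples. By Claim 1, the teacher is exactly $k$-wise independent with accuracy $(1+\beta)/2$.

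Finally, reveal the record to the student, which can only help it. By Lemmas B.2 and C.2, its expected error is at least $0.97\cdot0.99\cdot\frac14\cdot\frac\mu2\ge\mu/10$. ∎

**Proof of Theorem 4.1(2).** Let $M=\min\{1,1/(\beta\gamma\sqrt n)\}\ge n^{-1/2}$. Choose an absolute constant $C'$ such that
$$L^{C'}\ge18\big((C'+3)L\big)^{C_*+2}\qquad\text{for all }L\ge2,$$
and take $C\ge C'+5$. Let $\ell$ be the least integer with $2^{-\ell}\le L^{-C'}M$, and let $d=\lfloor(3\ell\gamma)^{-2}\rfloor$.

Then $4\le\ell\le(C'+1)L$. Since $\gamma^{-2}\ge L^C$, we have $d\ge\gamma^{-2}/(18\ell^2)$. The margin is at least $\gamma$, and $\Lambda\le(C'+3)L$. Thus $18\ell^2L^{-C'}\le\theta$. It follows that $\mu\le\theta$, and that both $k$ and $n\beta^2\mu^2$ are at most $\gamma^{-2}L^{-C'}\le\theta d$.

By Proposition D.1, every student has, for some $w$, expected error at least $\mu/10\ge L^{-C'}M/20\ge L^{-C}M$. ∎

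**Proof of Remark 4.2.** When $n\ge(\beta\gamma)^{-2}$, we have $n\mu\ge L^{C-C'}/2$. Enlarging $C$ makes this exceed any fixed constant. So at least $n/2$ examples are heavy with probability at least $0.99$. Given such a good record, the sum
$$\sum_{i\text{ heavy}}\mathbf P_{w,w'\sim\pi}[g_w(x_i)\ne g_{w'}(x_i)]$$
has independent terms in $[0,1]$ and mean at least $n\mu/4$. By Chebyshev's inequality it is at least $n\mu/8$ with probability at least $0.99$.

Apply Lemma B.2 with the fraction of disagreements on $x_1,\dots,x_n$ as the pseudometric. The Bayes risk for this loss, averaged over samples, is at least $\mu/40$. Fix a sample of distinct points whose Bayes risk is at least this large, and let $X$ be uniform on it. ∎

## E The Lower Bound for Estimated Accuracy

Here the low-order terms can be absorbed into the unknown accuracy, so no splitting is needed.

**Proof of Theorem 4.4(1).** Let $r=\lceil4(K+3)/\zeta\rceil$. Let $\ell\ge4$ be the least integer with $2^{-\ell}\ell^r\le10^{-3}\delta/\beta$, and let $d=\lfloor(3\ell\gamma)^{-2}\rfloor$. Then $\ell=O_r(\log(\beta/\delta))$, and minimality gives
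$$\mu\ge\frac{\delta/\beta}{2000\,\ell^r}.$$

Take $m=0$, $\pi$ uniform, and $\psi_w=G^{\ge r}_{0,w}$. By Lemma C.1, $\pi$ is spread. There are at most $\ell^r$ sets of size less than $r$, so
$$|\psi_w-g_w|\le\mu\ell^r\le10^{-3}\delta/\beta.$$
Hence a teacher whose labels have means $\eta+\beta\psi_w(x)$ has accuracy within $\delta$ of $(1+\beta)/2$ at every $x$.

Since $\delta/\beta\ge\gamma^K$, we have $\ell=O_{\zeta,K}(\log(1/\gamma))$. For small $\gamma$ this gives $rk/D\le\gamma^{\zeta/2}$. Lemma C.2 bounds the left side of (2) by
$$3C_1\big(\gamma^{K+3}+\exp(-\gamma^{-\zeta/2})\big).$$
For small $\gamma$ this is at most $c_0\gamma^{K+2}\le c_0/(kn)$. So Lemma B.2 applies with $\eta'=\eta$.

The teacher uses $\widetilde Q_w$ on the event of that lemma, and independent labels with the same means otherwise. For uniform $w$, every student has expected error at least $0.99\mu/8$. Since $\log(\beta/\delta)\ge2$, this is at least $(\delta/\beta)/\log^C(\beta/\delta)$ for a suitable $C=C(\zeta,K)$. ∎

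## F The Upper Bounds

**Proof of Theorem 4.1(1).** As in the analysis of a different update in [2], the noise enters through a single vector. Let $\xi=\frac1n\sum_i(y_i-\mathbf E[y_i\mid x_i])\,x_i$. Pairwise independence gives $\mathbf E\|\xi\|_2^2\le1/n$. Writing $\mathrm{ce}$ for the binary cross-entropy,
$$\Phi(v)=\frac1n\sum_i(2\alpha(x_i)-1)\,\mathrm{ce}(g(x_i),f(x_i;v))-v\cdot\xi.$$

Let $\overline\Phi(v)=\mathbf E\,\Phi(v)$ and $B=(\ln n)/\gamma$. The summands above are independent and $1$-Lipschitz in $v\cdot x_i$, and are at most $\ln2$ at $v=0$. Symmetrization and contraction, together with the bound on $\xi$, give
$$\mathbf E\sup_{\|v\|_2\le B}|\Phi(v)-\overline\Phi(v)|=O(B/\sqrt n).$$
By the margin assumption, $\overline\Phi(Bw^*)\le e^{-B\gamma}=1/n$. So the output $\hat v$ satisfies $\mathbf E\,\overline\Phi(\hat v)=O(B/\sqrt n)$. A misclassified example has cross-entropy at least $\ln2$, so the error of $\hat v$ is at most $\overline\Phi(\hat v)/(\beta\ln2)$. ∎

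**Proof of Theorem 4.1(3).** Let $s=\lfloor\gamma^{-2}\rfloor$. We may assume $n\ge2s$, as the bound is trivial otherwise. Let $\mathcal H$ consist of the halfspaces whose normal is a signed sum of at most $s$ sample points, with repetitions allowed. These have at most $(2n+1)^s$ descriptions. By the perceptron mistake bound, one of them agrees with $g$ on the sample. The student outputs a member of $\mathcal H$ that agrees with the most teacher labels.

Let $k'$ be the least even integer with $2^{k'}\ge n(2n+1)^s$. Then $k'=O(L/\gamma^2)$, so $k'\le k$ for large $C$. Condition on the examples, and suppose $h\in\mathcal H$ differs from $g$ on $t\ge16k'/\beta^2$ of them. It can be selected only if the teacher errs on at least half of these points. This exceeds the expected number of mistakes by at least $\beta t/2$.

The $k'$-th central moment of the number of mistakes is the same as under full independence, so it is at most $(k't)^{k'/2}$. The event therefore has probability at most $(4k'/(\beta^2t))^{k'/2}\le2^{-k'}$. By a union bound, with probability at least $1-1/n$ the output differs from $g$ on fewer than $16k'/\beta^2$ sample points.

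Each description defines a hypothesis that is independent of at least $n-s$ of the examples. By the multiplicative Chernoff bound and another union bound, with probability at least $1-1/n$, every $h\in\mathcal H$ with $t$ sample errors has $\mathrm{err}(h,g)=O((t+k')/n)$. The theorem follows. ∎

**Proof of Theorem 4.4(2).** We combine the reweighted update of [5] with the randomized rounding of [19]. Set $\tilde y=\beta(2y-1)/(2\hat\alpha(x)-1)\in[-1,1]$ and $\beta_0=\beta-2\delta\ge\beta/2$. Then
$$\mathbf E[\tilde y\mid x]=\beta(x)(2g(x)-1),\qquad\text{with }\beta(x)\in[\beta_0,\beta_0+4\delta].$$
Let $h_v(x)=\mathbf 1\{v\cdot x>0\}$, and define
$$F(v)=\mathbf E\Big[\frac{\tilde y-\beta_0(2h_v(x)-1)}{|v\cdot x|+\gamma}\,x\Big].$$
The integrand has norm at most $2/\gamma$. Consider the conditional contribution of an example $x$ to $F(v)\cdot(w^*-v)$.

- If $h_v(x)=g(x)$, it equals $(\beta(x)-\beta_0)\dfrac{|w^*\cdot x|-|v\cdot x|}{|v\cdot x|+\gamma}\ge-4\delta$.
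- Otherwise it equals $(\beta(x)+\beta_0)\dfrac{|w^*\cdot x|+|v\cdot x|}{|v\cdot x|+\gamma}\ge\beta$.

Hence $F(v)\cdot(w^*-v)\ge\beta\,\mathrm{err}(h_v,g)-4\delta$.

Run $T=\lceil(\gamma\delta)^{-2}\rceil$ steps of projected online gradient ascent on the unit ball, using vectors within distance $\delta$ of $F(v)$. The average regret is $O(1/(\gamma\sqrt T))=O(\delta)$. So a uniformly random iterate has expected error $O(\delta/\beta)$.

In the *ideal* run, these vectors are obtained by rounding each coordinate of $F(v)$ to a fresh, uniformly shifted grid of spacing $\delta/\sqrt N$. The student rounds the empirical average instead, using the same shifts. The ideal iterates are independent of the data, and the pairs $(x_i,y_i)$ are pairwise independent. So at each ideal iterate, each empirical coordinate has expected deviation at most $2/(\gamma\sqrt n)$. It is rounded differently with probability at most $2\sqrt N/(\gamma\delta\sqrt n)$.

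The two runs therefore coincide except with probability $2TN^{3/2}/(\gamma\delta\sqrt n)$. This is at most $\delta$ for $n=\mathrm{poly}(N,1/\gamma,1/\delta)$. ∎
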